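\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\xstar}{x^\star}
\newcommand{\xbar}{\bar{x}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\rms}[1]{|\!|\!| #1 |\!|\!|}

\begin{document}

\begin{center}
{\bf\LARGE Stochastic Optimization with Constraints:\\[.15cm]
A Short Proof of the Instance-Dependent Bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Khamaru (2024) bounded the mean-squared error of a variance-reduced
proximal gradient (VRPG) algorithm by the mean-squared distance between
the true solution and the solution of a randomly tilted problem. We give
a short, self-contained proof of this theorem, with the same assumptions,
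tuning parameters and constants. The proof compares the iterates of each
epoch directly with the tilted solution, and reduces to expanding one
square and summing two geometric series. It needs no auxiliary epoch
problem, no proximal descent inequality and no stability estimate for
minimizers.
\end{abstract}

\section{Introduction}

This note concerns the stochastic optimization problem
\begin{equation}\label{eq:problem}
\min_{x\in\real^d}\;\{f(x)+R(x)\},
\qquad f(x):=\E_{z\sim\mathbb{P}_0}f(x,z),
\end{equation}
where $f$ is smooth and strongly convex, $R$ is a known convex penalty,
and $\mathbb{P}_0$ is observed through iid samples. A closed convex
constraint is imposed by letting $R$ be zero on the feasible set and
$+\infty$ elsewhere.

\subsection{Instance-dependent bounds}

For large samples, the difficulty of a constrained problem is determined
by how far its solution moves when $f$ is tilted by the average gradient
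noise at the optimum. This idea underlies the limit theory of
Shapiro~\cite{shapiro} and the local minimax results of Duchi and
Ruan~\cite{duchi} and Davis, Drusvyatskiy and Jiang~\cite{davis}.
Khamaru~\cite{khamaru} took this displacement as a finite-sample
benchmark, and showed that VRPG attains it, up to a constant, at the
reduced sample size $N/\log N$. We know of no other proof of that
theorem. The later guarantees of Jiang and Pananjady~\cite{jiang} concern
unconstrained problems with a Lipschitz Hessian.

\subsection{Variance reduction methods}

VRPG combines the SVRG gradient estimate of Johnson and
Zhang~\cite{johnson}, the proximal step of Xiao and Zhang~\cite{xiao},
and fresh samples in each epoch, as in Frostig et al.~\cite{frostig}.

\paragraph{The original proof:}
The argument in~\cite{khamaru} attaches two minimizers to each epoch.
The first solves the problem tilted by the noise at the epoch's starting
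point. The second, which defines the benchmark, solves the problem tilted
by the noise at the optimum. The iterates are shown to approach the first
minimizer by means of a function-value
inequality~\cite[Lemma~3]{xiao} and an auxiliary noise-free proximal
step. A separate stability estimate then compares the two minimizers.

\paragraph{Ideas that we borrow:}
Balamurugan and Bach~\cite{bach} analyzed finite-sum SVRG through
monotonicity alone, and our one-step calculation is of the same kind.
Babanezhad et al.~\cite{babanezhad} treated an inexact re-centering
gradient as an additive error. Both papers measure progress toward the
true solution. The benchmark solution built from an epoch's own batch
already appears in~\cite{khamaru}.

\subsection{Contribution and organization}

We show that the first of the two minimizers can be dropped. If the
iterates are measured against the benchmark solution from the start, the
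noise at the optimum cancels from the recursion. Only differences of
gradients remain, and a single radius bounds all of them. The stability
estimate, the function-value inequality and the noise-free step are then
all unnecessary.

Section~\ref{sec:setup} lists the assumptions and defines the benchmark.
Section~\ref{sec:main} states the algorithm and the theorem, and
Section~\ref{sec:proof} contains the whole proof.
Appendix~\ref{sec:budget}, which the proof does not use, shows that half
as many epochs suffice.

\section{Problem setup}\label{sec:setup}

We write $\|\cdot\|$ for the Euclidean norm and work under the conditions
of~\cite{khamaru}.

\subsection*{Assumptions}
\begin{enumerate}[label=\textbf{A\arabic*.}]
\item $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz,
where $0<\mu\le L<\infty$.
\item $R$ is proper, convex and lower semi-continuous.
\item For every $z$, the function $f(\cdot,z)$ has an $L$-Lipschitz
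gradient $\nabla f(\cdot,z)$.
\end{enumerate}

Let $\xi(x,z):=\nabla f(x,z)-\nabla f(x)$ be the gradient noise. For
fixed $x,x'\in\real^d$,
\begin{equation}\label{eq:noise}
\E\,\xi(x,z)=0
\qquad\text{and}\qquad
\E\|\xi(x,z)-\xi(x',z)\|^2\le L^2\|x-x'\|^2 .
\end{equation}
Indeed, by A3 the difference quotients of $f(\cdot,z)$ converge uniformly
in $z$, so we may differentiate under the expectation. The inequality
follows from A3 because a variance is at most the second moment.

The proximal map is
$\prox_{\lambda R}(v):=\arg\min_x\{\frac12\|x-v\|^2+\lambda R(x)\}$.
Thus $p=\prox_{\lambda R}(v)$ exactly when $v-p\in\lambda\,\partial R(p)$.
This map is nonexpansive: if also $p'=\prox_{\lambda R}(v')$, then
monotonicity of $\partial R$ gives
$\|p-p'\|^2\le\langle v-v',p-p'\rangle$, so $\|p-p'\|\le\|v-v'\|$.

\subsubsection*{Instance-dependent benchmark:}
Let $\xstar$ be the unique solution of~\eqref{eq:problem}. For iid
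samples $z_1,\dots,z_n$ from $\mathbb{P}_0$, define
\begin{equation}\label{eq:benchmark}
x_n^\star:=\arg\min_x\Big\{f(x)
+\Big\langle x,\frac1n\sum_{i=1}^n\xi(\xstar,z_i)\Big\rangle+R(x)\Big\},
\qquad
\delta^2(n):=n\,\E\|x_n^\star-\xstar\|^2 .
\end{equation}

\section{Main results}\label{sec:main}

\subsection{Variance-reduced proximal gradient}

Algorithm~\ref{alg:vrpg} is the method of~\cite{khamaru}. Each epoch
spends $T$ samples on a re-centering gradient and $K$ samples on proximal
steps.

\begin{algorithm}[ht]
\caption{Variance-reduced proximal gradient (VRPG)}\label{alg:vrpg}
\begin{algorithmic}[1]
\STATE Input: a point $\xbar_1$, integers $M,T,K$, and a step size
$\lambda>0$.
\FOR{$m=1,\dots,M$}
\STATE Take fresh samples $z_1,\dots,z_T,z_1',\dots,z_K'$, and set
$x_0=\xbar_m$.
\FOR{$k=1,\dots,K$}
\STATE $g_k=\nabla f(x_{k-1},z_k')-\nabla f(x_0,z_k')
+\frac1T\sum_{i=1}^T\nabla f(x_0,z_i)$
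\STATE $x_k=\prox_{\lambda R}(x_{k-1}-\lambda g_k)$
\ENDFOR
\STATE $\xbar_{m+1}=x_K$
\ENDFOR
\STATE Output: $\widehat{x}_N=\xbar_{M+1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Instance-dependent guarantees}

For $N\ge2$, the tuning parameters of~\cite{khamaru} are
\begin{equation}\label{eq:tuning}
M=\lceil\log N\rceil,\qquad
T=\Big\lceil\frac{N}{\log N}\Big\rceil,\qquad
\lambda=\frac{\mu}{384L^2},\qquad
K=\Big\lceil\frac{\log120}{\log(1/(1-\lambda\mu))}\Big\rceil .
\end{equation}
The logarithm may be taken to base $2$ or to base $e$.

\begin{theorem}[{\cite[Theorem~1]{khamaru}}]\label{thm:main}
Assume A1--A3 and $N/\log N\ge1920\,L^2/\mu^2$. For every starting point
$\xbar_1$, Algorithm~\ref{alg:vrpg} with the
parameters~\eqref{eq:tuning} satisfies
\begin{equation}\label{eq:main}
\E\|\widehat{x}_N-\xstar\|^2\le\frac{\|\xbar_1-\xstar\|^2}{N^2}
+\frac{7\log N}{N}\cdot
\delta^2\Big(\Big\lceil\frac{N}{\log N}\Big\rceil\Big).
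\end{equation}
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof}. Three points about
the statement deserve mention.

\paragraph{Rounding:}
The paper~\cite{khamaru} treats $N/\log N$ and $K$ as integers. We have
made the ceilings explicit.

\paragraph{Scaling of the proximal step:}
The update in~\cite{khamaru} is printed with $\prox_R$, while its proof
uses the optimality condition of $\prox_{\lambda R}$. The two maps agree
when $R$ encodes a constraint. For a general penalty, the factor
$\lambda$ is needed to make $\xstar$ a fixed point of the noiseless
update.

\paragraph{Number of samples:}
Here, as in~\cite{khamaru}, the algorithm reads $M(T+K)$ samples, which
exceeds $N$ by a bounded factor. Appendix~\ref{sec:budget} shows
that~\eqref{eq:main} remains true if the algorithm is stopped early
enough to read at most $N$ samples.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

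For a random vector $X$, write $\rms{X}:=(\E\|X\|^2)^{1/2}$. Set
\[
r_m:=\rms{\xbar_m-\xstar},\qquad
\sigma:=\delta(T)/\sqrt{T},\qquad
\alpha:=\lambda\mu\in(0,1).
\]
We may assume that $\sigma<\infty$. The parameters~\eqref{eq:tuning} and
the condition on $N$ give
\begin{equation}\label{eq:constants}
\lambda^2L^2=\frac{\alpha}{384},\qquad
\frac{\lambda L^2}{\mu T}\le\frac{\alpha}{1920},\qquad
(1-\alpha)^K\le\frac1{120}.
\end{equation}

\subsection{Within epoch analysis}

\begin{lemma}\label{lem:epoch}
If $r_m<\infty$, then $r_{m+1}\le\sigma+\frac14(r_m+\sigma)$.
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:epoch}}

Let $\bar\xi(x):=\frac1T\sum_{i=1}^T\xi(x,z_i)$ be the average noise in
the re-centering batch of epoch $m$, and let $y$ be the tilted solution
$x_T^\star$ of~\eqref{eq:benchmark} for this same batch. Then
$\rms{y-\xstar}=\sigma$. The optimality condition
$-\nabla f(y)-\bar\xi(\xstar)\in\partial R(y)$ says that
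\[
y=\prox_{\lambda R}\big(y-\lambda\{\nabla f(y)+\bar\xi(\xstar)\}\big).
\]
Put $u_k:=x_k-y$. Comparing this equation with the update for $x_k$ and
using nonexpansiveness, we get
\begin{equation}\label{eq:step}
\|u_k\|\le\|u_{k-1}-\lambda(h_k+b+w_k)\|,
\end{equation}
where
\[
h_k:=\nabla f(x_{k-1})-\nabla f(y),\qquad
b:=\bar\xi(x_0)-\bar\xi(\xstar),\qquad
w_k:=\xi(x_{k-1},z_k')-\xi(x_0,z_k').
\]

Let $s:=r_m+\sigma$, so that $\rms{u_0}\le s$ by the triangle inequality.
Given $x_0$, the vector $b$ is an average of $T$ iid centered terms.
Given all samples drawn before $z_k'$, the points $x_0$, $x_{k-1}$ and
$y$ are fixed, and $w_k$ is centered. Hence A1 and~\eqref{eq:noise} yield
\begin{equation}\label{eq:sizes}
\rms{h_k}\le L\,\rms{u_{k-1}},\qquad
\rms{b}\le\frac{Ls}{\sqrt T},\qquad
\rms{w_k}\le L\,\rms{u_{k-1}-u_0}.
\end{equation}

Suppose that $\rms{u_{k-1}}\le s$, as is the case for $k=1$. Then
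$\rms{h_k+b+w_k}\le4Ls$ by~\eqref{eq:sizes}, and
$\E\langle u_{k-1},w_k\rangle=0$ by the conditioning above. Strong
convexity and Young's inequality give
\[
2\langle u_{k-1},h_k+b\rangle
\ge2\mu\|u_{k-1}\|^2-2\|u_{k-1}\|\,\|b\|
\ge\mu\|u_{k-1}\|^2-\|b\|^2/\mu .
\]
Squaring~\eqref{eq:step}, taking expectations and
using~\eqref{eq:constants}, we obtain
\begin{equation}\label{eq:recursion}
\rms{u_k}^2
\le(1-\alpha)\rms{u_{k-1}}^2
+\Big(\frac{\lambda L^2}{\mu T}+16\lambda^2L^2\Big)s^2
\le(1-\alpha)\rms{u_{k-1}}^2+\frac{\alpha s^2}{20}.
\end{equation}
In particular $\rms{u_k}\le s$, so by induction~\eqref{eq:recursion}
holds for all $k\le K$. Unrolling it gives
\[
\rms{u_K}^2\le(1-\alpha)^Ks^2+\frac{s^2}{20}
\le\frac{s^2}{120}+\frac{s^2}{20}\le\frac{s^2}{16}.
\]
Therefore $r_{m+1}\le\rms{y-\xstar}+\rms{u_K}\le\sigma+s/4$. \qed

\subsection{Between epoch progress}

Lemma~\ref{lem:epoch} reads $r_{m+1}\le\frac14r_m+\frac54\sigma$. Since
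$r_1$ is finite, iterating gives $r_{M+1}\le4^{-M}r_1+\frac53\sigma$, and
so
\[
\E\|\widehat{x}_N-\xstar\|^2
\le2\cdot16^{-M}\|\xbar_1-\xstar\|^2+\frac{50}{9}\cdot\frac{\delta^2(T)}{T}.
\]
Now $2\cdot16^{-M}\le8^{-M}\le e^{-2M}\le N^{-2}$, while $50/9<7$ and
$1/T\le(\log N)/N$. This proves~\eqref{eq:main}. \qed

\section{Discussion}

The proof never bounds the noise $\bar\xi(\xstar)$ itself. That noise,
and its interaction with the constraints, enter only through the point
$y$, and this is why crude Lipschitz estimates give an instance-dependent
result.

Function values play no role either, and A3 is used only
through~\eqref{eq:noise}. The same proof therefore applies to an
inclusion $0\in F(x)+A(x)$, where $F$ is $\mu$-strongly monotone and
$L$-Lipschitz, $A$ is maximal monotone, and the noise in the samples of
$F$ satisfies~\eqref{eq:noise}. One replaces $\nabla f$, $\partial R$ and
$\prox_{\lambda R}$ by $F$, $A$ and $(I+\lambda A)^{-1}$. We have not
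addressed the question, raised in~\cite{khamaru}, of removing the
logarithmic factors from~\eqref{eq:main}.

\appendix

\section{Using at most $N$ samples}\label{sec:budget}

Keep the hypotheses of Theorem~\ref{thm:main} and the parameters
$T,K,\lambda$, but stop after $M':=\lfloor\frac12\log N\rfloor$ epochs.
We show that this run reads at most $N$ samples, and that its output
$\xbar_{M'+1}$ still satisfies~\eqref{eq:main}.

\paragraph{Sample count:}
We have $K\le1+(\ln120)/\alpha\le1+1839L^2/\mu^2$. Hence
\[
T+K\le\frac{N}{\log N}+2+1839\,\frac{L^2}{\mu^2}\le\frac{2N}{\log N},
\]
and $M'(T+K)\le N$.

\paragraph{Error bound:}
We square~\eqref{eq:step} again, with more care for the constants.
Young's inequality with a different weight gives
$2\langle u_{k-1},h_k+b\rangle\ge\frac32\mu\|u_{k-1}\|^2-2\|b\|^2/\mu$.
Since $\E\langle h_k+b,w_k\rangle=0$, the bounds~\eqref{eq:sizes} give
\[
\rms{h_k+b+w_k}^2\le4L^2\rms{u_{k-1}}^2+2L^2(1+1/T)s^2 .
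\]
Set $\beta:=7\alpha/5$. Using~\eqref{eq:constants} and $T\ge1920$, we
find
\begin{align*}
\rms{u_k}^2
&\le\Big(1-\frac{3\alpha}2+\frac{\alpha}{96}\Big)\rms{u_{k-1}}^2
+\Big(\frac1{960}+\frac{1+1/T}{192}\Big)\alpha s^2\\
&\le(1-\beta)\rms{u_{k-1}}^2+\frac{\beta s^2}{220}.
\end{align*}
By Bernoulli's inequality,
$(1-\beta)^K\le(1-\alpha)^{7K/5}\le120^{-7/5}\le1/800$. Thus
$\rms{u_K}^2\le s^2/800+s^2/220\le s^2/169$, and Lemma~\ref{lem:epoch}
holds with $\frac1{13}$ in place of $\frac14$. Consequently
\[
r_{M'+1}^2\le\big(13^{-M'}r_1+\tfrac76\sigma\big)^2
\le\tfrac32\cdot169^{-M'}r_1^2+\tfrac{49}{12}\sigma^2 .
\]
The inequalities $N\ge2$ and $N\ge1920\ln N$ force $N>e^7$, and then
$N>e^8$. So $M'\ge4$ and $\ln N\le2M'+2\le5M'/2$. It follows that
$N^2\le e^{5M'}\le150^{M'}\le\frac23\cdot169^{M'}$, which
gives~\eqref{eq:main} for $\xbar_{M'+1}$. \qed

\end{document}
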